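\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{How Coarse Must Priority Groups Be?\\ A Threshold for the Unified Core in Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doe's DA-TTC algorithm reaches the unified core by running Deferred Acceptance (DA) and then letting students trade seats within priority groups.
I ask how coarse the groups must be for these trades to matter.
I study large random markets with independent priorities, logit preferences, bounded school sizes and popularities, and enough seats.
Under a second-moment condition, the threshold is one \emph{contest} per student, where a contest is an admitted and a rejected applicant in the same group at the same school.
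Below it, a vanishing share of students trade.
Above it, every match in the unified core differs from the DA match for a positive share.
For one-seat schools I find the limiting share of traders exactly.
If, in addition, preferences are uniform and groups have equal expected size, the critical group size with $n$ students and $n$ schools is about $1.59\,n/\ln n$.
One additional student lowers it to about $1.59\ln n$.
\end{abstract}

\section{Introduction}

A school district may regard some priorities as rights and others only as a way to ration seats.
\citet{doe} formalizes this view.
Each school sorts students into ranked priority groups and also orders the students inside each group.
The ranking of groups must be respected, while the order inside a group can be traded.
His solution is the \emph{unified core}, and his DA-TTC algorithm finds a match in it by following Deferred Acceptance \citep{gs} with a within-group version of Top Trading Cycles \citep{ss}.

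A district considering this design will want to know what the second stage delivers.
With singleton groups it delivers nothing.
With a single group, it helps almost every student in a large balanced random market \citep{ortega}.
The unified core is meant for the cases in between.
How coarse must the groups be before it departs materially from the DA match, and how large are the gains then?

I answer this question for markets in which priorities are drawn independently across students and schools.
Schools may differ in size and popularity, within fixed bounds, and each may draw its group boundaries anywhere.
Except in one result, there is a seat for every student.

The answer depends on two counts per school.
Consider the lowest group from which school $s$ admits anyone under DA.
Let $A_s$ be the number of students it admits from this group and $R_s$ the number it rejects.
The within-group order then decides $A_sR_s$ \emph{contests} between a winner and a loser.
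If there is at most one contest per student, the share of students who trade vanishes.
If contests per student stay bounded above one, and the $R_s$ have a bounded second moment, then a positive share trade.
In that case no other algorithm could stay close to DA either: every match in the unified core reassigns a positive share of students.

Theorem~\ref{thm:main} also measures the gains.
It gives a formula in the $A_s$ and $R_s$ for the share of students who trade.
The formula is asymptotically exact for one-seat schools, and in general it is correct up to a factor of the largest capacity.
For any bounded capacities, the proportional fall in average rank asymptotically equals the share who trade.

Theorem~\ref{thm:equal} evaluates the formula for one-seat schools, uniform preferences and $g$ equally likely groups.
Trade matters exactly when a school receives more than $\lambda^*\approx1.594$ applications per group.
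With a fixed vacancy rate, this requires the rate to be below about $0.203^{\,g}$, so each extra group divides the critical vacancy rate by almost five.
With exactly as many students as seats, groups must hold more than about $\lambda^*n/\ln n$ students.
With one more student, the critical size is only $\lambda^*\ln n$.

Section~\ref{sec:model} sets out the model, Section~\ref{sec:analysis} states and explains the results, and Section~\ref{sec:disc} discusses their scope.
The proofs of both theorems are in the Appendix.

\subsection{Related Literature}

Three lines of work bear on these results.

The first studies efficiency under coarse priorities.
\citet{ee} show how to recover the losses from tie-breaking through stable improvement cycles.
\citet{doe} gives the within-group order normative weight and proves that the resulting core is nonempty.
He does not quantify the gains from his algorithm.

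The second studies random markets.
The ranks under DA were determined by \citet{wilson}, \citet{knuth} and \citet{p89,p92}.
\citet{akl} discovered the effect of one extra participant, and \citet{p19} sharpened their estimates.
\citet{an} show that a shortage of seats governs the comparison of tie-breaking rules.
\citet{ct} analyze Top Trading Cycles run directly from random priorities.
My comparison with a Poisson model builds on Knuth's integral formula for the probability of stability, in Pittel's formulation.
\citet{abz} use a related approach to study welfare under logit preferences.

The third concerns random directed graphs.
\citet{karp} and \citet{cf} locate the emergence of a giant strongly connected component, and my threshold has the same branching interpretation.
The use of depth-first search near such a transition follows \citet{ks} and \citet{efm}.
These results do not apply directly, because the graph here is produced by DA and the quantity of interest is the size of one particular packing of cycles.

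The closest result is that of \citet{ortega}.
In balanced random markets with unrestricted trade, they prove that every efficient improvement on DA helps almost all students, and they extend this to bounded capacities and logit preferences.
That is the coarse extreme of the present model.
I locate the point at which gains first appear and, for one-seat schools, determine the whole curve between the extremes.

\section{Model}\label{sec:model}

\subsection{The Primitives}

Fix constants $Q,C\ge1$, and consider a sequence of markets with $n\to\infty$ students and $m\le Cn$ schools.
School $s$ has capacity $1\le q_s\le Q$ and popularity $1\le p_s\le C$, and $\sum_s q_s\ge n$.
Each school partitions $[0,1)$ into finitely many intervals, called \emph{bands}.
Capacities, popularities and bands are deterministic and may vary with $s$ and $n$.

For each student $i$ and school $s$, draw a \emph{cost} $X_{is}$, exponential with rate $p_s$, and a \emph{score} $V_{is}$, uniform on $[0,1)$.
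All draws are independent.
Students find all schools acceptable and prefer lower costs.
These are logit preferences, and they are uniform when all $p_s$ are equal.
Two students are in the same \emph{priority group} at $s$ if their scores lie in the same band.
Lower bands have higher between-group priority, and lower scores have higher within-group priority.

A match is \emph{fair} if no student prefers a school that has an empty seat or enrolls someone with a higher score.
Student-proposing DA produces a fair match $\mu_1$, which here assigns everyone.
An event holds \emph{with high probability} (whp) if its probability tends to one.

\subsection{The DA-TTC and the Unified Core}

At a school $s$ that is full under $\mu_1$, the \emph{marginal group} is the lowest-priority group with an admitted student.
Its $A_s$ admitted members are the \emph{marginal students} of $s$.
A student has a \emph{claim} on $s$ if she is in its marginal group and prefers $s$ to her own school.
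Let $R_s$ be the number of claims on $s$.
At a school with an empty seat, set $A_s=R_s=0$.

The second stage of the DA-TTC works as follows.
Each school queues its marginal students in priority order and is \emph{live} while its queue is nonempty.
A live school points to the head of its queue.
A queued student points to her favorite live school among those on which she has a claim, or to her own school if there is none.
The students in a cycle receive the schools they point to and leave their queues.
The process repeats until all queues are empty, and the result is $\mu_2$.\footnote{Doe also activates students at schools with empty seats. No other student points to such a school, so they never trade.}
Cycles are disjoint and persist until removed, so the order of removal is irrelevant.

A match is in the \emph{unified core} if it has neither of two kinds of block.
In a between-group block, a student prefers a school that has an empty seat or enrolls someone from a lower-priority group.
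In a within-group block, a coalition proposes a match that its members weakly prefer, one of them strictly.
At each school the coalition uses, the proposal must preserve the number of students from each group.
Also, the number of outsiders ahead of a member in her group, summed over the members placed there, must not exceed the number of empty seats.
I use only two facts about this solution.
\begin{itemize}
\item[(F1)] The match $\mu_2$ is in the unified core \citep[Theorem 1]{doe}.
\item[(F2)] Suppose that under $\mu$ some students at distinct schools form a cycle in which each prefers the next student's school and shares a priority group with her there. Then $\mu$ is not in the unified core.
\end{itemize}
Fact (F2) holds because the coalition of all students has no outsiders and can carry out the cycle.

Let $T$ be the number of students who trade, that is, who have $\mu_2(i)\ne\mu_1(i)$.
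All of them strictly gain.
The distance from DA to the unified core is
\[
D=\min\bigl\{\,|\{i:\mu(i)\ne\mu_1(i)\}| \;:\; \mu\text{ is in the unified core}\,\bigr\}.
\]
By (F1), $D\le T$.
Let $\rho(\mu)$ be the average rank that students give their schools, with a first choice having rank one.

\begin{example}
Take the first half of Doe's Example~1, with one-seat schools $a,b,c$.
The top two choices of students $1$, $2$ and $3$ are $(a,b)$, $(b,a)$ and $(a,c)$.
School $a$ has one group, ordered $2,3,1$, and the top group of $b$ is ordered $1,2$.
DA assigns $1,2,3$ to $b,a,c$.
Here $R_a=2$ and $R_b=1$, and students $1$ and $2$ trade.
If school $a$ draws a group boundary between $3$ and $1$, then $\mu_1$ is unchanged, but student $1$ loses her claim and nobody trades.
\end{example}

\section{Analysis}\label{sec:analysis}

\subsection{Arbitrary groups: Counting contests}

With the convention $0^0=1$, define
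\[
\Phi=\max_{0\le t\le1}\Bigl\{\frac1n\sum_s A_s\bigl(1-(1-t)^{R_s}\bigr)-t\Bigr\},
\qquad
\kappa=\frac1n\sum_sA_sR_s .
\]
Both can be computed from the DA run alone, and $\kappa$ is the number of contests per student.

\begin{theorem}\label{thm:main}
In the markets of Section~\ref{sec:model}, for every $\eps>0$ there is $\delta=\delta(\eps,Q,C)>0$ such that whp:
\begin{enumerate}
\item[(a)] $\Phi/Q-\eps\le T/n\le\Phi+\eps$;
\item[(b)] if $\Phi\ge\eps$, then $D\ge\delta n$;
\item[(c)] $\bigl|\rho(\mu_2)/\rho(\mu_1)-(1-T/n)\bigr|\le\eps$.
\end{enumerate}
In particular, $T/n-\Phi\to0$ in probability when every school has one seat.
\end{theorem}

\begin{corollary}\label{cor}
In the same markets, if $\kappa\le1+o(1)$ whp, then $T/n$ and $D/n$ tend to zero in probability.
If instead $\kappa\ge1+\eps$ and $\sum_sA_sR_s^2\le Kn$ whp, for constants $\eps,K>0$, then $T\ge D\ge\delta n$ whp for some $\delta>0$.
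\end{corollary}
\begin{proof}
For integers $R\ge0$ and $t\in[0,1]$, we have $Rt-R^2t^2/2\le1-(1-t)^R\le Rt$.
The upper bound gives $\Phi\le\max\{\kappa-1,0\}$.
In the second case $K\ge1+\eps$, and the lower bound at $t=\eps/K$ gives $\Phi\ge\eps^2/(2K)$.
\end{proof}

To see where $\Phi$ comes from, suppose that schools have one seat.
Run the second stage by following pointers along a path.
The student at the end of the path reads down her preference list.
If she finds a claim on an unvisited school, the path grows.
If she reaches her own school, she keeps it and the path shrinks.
If she finds a claim on a school in the path, part of the path closes into a cycle and trades.

Suppose that the claims and the $n$ list endings are met in uniformly random order.
After a fraction $t$ of them, the path has grown about $\sum_sA_s(1-(1-t)^{R_s})$ times and shrunk about $nt$ times.
The path stays short, because a long path is quickly hit by a claim.
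So the difference between these counts consists almost entirely of students who have traded.
Trading dies out when the difference stops growing.

The proof must overcome two obstacles.
First, claims are generated by DA, which makes them dependent.
I show that any event that is exponentially unlikely in a model with independent lists is also unlikely under DA.
Second, a school with several seats can enter the path many times, and the path is restarted many times.
I handle both by counting only the periods in which a cycle occurs.
The resulting estimates survive a union bound over all small sets of students, which gives part (b).

\subsection{Equal groups: The critical size}

Call a market \emph{uniform} if $q_s=p_s=1$ and every school has $g=g(n)$ bands of equal length.
For $0<\lambda<\infty$, define
\[
\varphi(\lambda)=\max_{0\le z\le1}\{z-G_\lambda(z)\},
\qquad
G_\lambda(z)=\frac{e^{\lambda z}-1}{z\,(e^\lambda-1)},
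\]
with $G_\lambda(0)$ given by continuity.
Set $\varphi(0)=0$ and $\varphi(\infty)=1$.
Let $\lambda^*=1.5936\ldots$ be the positive solution of $\lambda=2(1-e^{-\lambda})$.

\begin{theorem}\label{thm:equal}
Consider uniform markets in either of two regimes.
\begin{enumerate}
\item[(a)] There are $n$ students and $m$ schools with $n\le m\le Cn$. Put $L=\sum_{j=m-n+1}^{m}1/j$, and suppose $L/g\to\lambda\in[0,\infty]$.
\item[(b)] There are $n+1$ students and $n$ schools. Put $L=n/\ln n$, and suppose $L/g\to\lambda\in(0,\infty)$.
\end{enumerate}
Then $T/n\to\varphi(\lambda)$ in probability, and $\varphi(\lambda)>0$ if and only if $\lambda>\lambda^*$.
If $\lambda\le\lambda^*$, then $D/n\to0$ in probability.
If $\lambda>\lambda^*$, then $D\ge\delta n$ whp for some $\delta>0$.
\end{theorem}

Regime (b) is the one place where seats are short.
The unmatched student has no seat and takes no part in the second stage.
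In both regimes $L$ is asymptotically the number of applications per school, so $\lambda$ counts applications per group.
The share of students who trade rises as follows.
\[
\begin{array}{c|ccccc}
\lambda & \le\lambda^* & 2 & 3 & 5 & 10\\ \hline
\varphi(\lambda) & 0 & 0.027 & 0.165 & 0.392 & 0.641
\end{array}
\]

If $g$ is fixed and the vacancy rate $1-n/m$ tends to $\alpha\in(0,1)$, then $L\to\ln(1/\alpha)$.
A positive share trade exactly when $\alpha<e^{-\lambda^*g}$.
For one, two and three groups, the critical vacancy rates are about $20.3\%$, $4.1\%$ and $0.84\%$.

A group has about $n/g$ members, so the critical group size is $\lambda^*n/L$.
This is asymptotically $\lambda^*n/\ln n$ in the balanced market and $\lambda^*\ln n$ with one extra student.

\section{Discussion}\label{sec:disc}

The unified core changes gradually in its definition as groups are merged, but in these markets the gains from the DA-TTC do not.
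In a balanced uniform market, groups of $n/\ln n$ students yield gains for only a vanishing share.
What counts is how many applicants meet in the group where a school's cutoff falls.
This is why competition for seats can substitute for coarseness.

Below the threshold, the results say that \emph{some} match in the unified core is close to the DA match.
They do not say that all of them are.
Nor do they bound the gains from the stable improvement cycles of \citet{ee}, which can pass a seat to a student in a lower group.

I assume truthful reports, bounded capacities and priorities that are independent of preferences and across schools.
Walk zones and common test scores violate the last assumption, so the constants are benchmarks rather than forecasts for a particular district.
For schools with several seats I have determined the threshold, but the share of traders only up to a factor of $Q$.
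Its exact value remains open.

\appendix
\section{Omitted Proofs}

Write $\bar p=\sum_sp_s\le C^2n$, and note that $m\ge n/Q$.
A quantity is \emph{exponentially small} if it is at most $e^{-cn}$ for all $n\ge n_0$, where $c>0$ and $n_0$ depend only on $Q$, $C$ and the tolerances in use.
An event is \emph{overwhelmingly likely} if its complement has exponentially small probability.

\subsection{Comparison with a Poisson model}

Let $\mu$ be a match that assigns everyone, and let $x_i>0$ and $v_i\in[0,1)$ be student $i$'s cost and score at $\mu(i)$.
For a full school $s$, let $y_s$ be the largest score among its students and $\beta_s$ the right endpoint of the band containing $y_s$.
For any other school, set $y_s=\beta_s=1$.
Put
\[
\sigma=\sum_ix_i,\qquad Y=\sum_sp_sy_s,\qquad w_s=p_s(\beta_s-y_s)\le C.
\]

A \emph{record} consists of $(\mu,x,v)$ and, for each pair $(i,s)$, a finite set of points in the rectangle $(0,x_i)\times(y_s,b_s)$.
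For \emph{long} records $b_s=1$, and for \emph{short} records $b_s=\beta_s$.
Statements below apply to either kind unless I say otherwise.
Short records are needed only for Theorem~\ref{thm:equal}(b).

The record of a fair match in an actual market lists each draw $(X_{is},V_{is})$ that falls in its rectangle.
In any record, a point of pair $(i,s)$ with score below $\beta_s$ is a claim of $i$ on $s$.
General records may contain repeated claims and claims on one's own school.
The queues and the $A_s$ are determined by $(\mu,v)$, and $R_s$ counts claims with multiplicity.
Student $i$'s \emph{list} is a sequence of \emph{tokens}: her claims in increasing order of cost, followed by a \emph{stop}.

Define a measure $\Lambda$ on records as follows.
The triple $(\mu,x,v)$ has density $e^{-\sigma Y}\prod_ip_{\mu(i)}$ with respect to counting measure times Lebesgue measure.
Given the triple, the rectangles carry independent Poisson processes, with intensity $p_s$ for pair $(i,s)$.
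The total mass of $\Lambda$ may be infinite, but its density gives two proper conditional laws.
\begin{itemize}
\item[(P1)] Given $(\mu,v)$, the $x_i$ are independent exponentials with rate $Y$. Hence the lists are independent. Each consists of i.i.d.\ tokens up to the first stop, where a stop and a claim on $s$ have probabilities proportional to $Y$ and $w_s$.
\item[(P2)] Given $(\mu,x)$, the $y_s$ are independent, and at a full school $y_s$ has density proportional to $y^{q_s-1}e^{-p_s\sigma y}$ on $[0,1]$. Given $v$ as well, the $R_s$ are independent Poisson variables with means $\sigma w_s$.
\end{itemize}
Call a set $E$ of records \emph{negligible} if $\Lambda(E\cap\{\sigma\le2n/\ln n\})$ is exponentially small.
Let $\Pi_s$ be independent Poisson processes with rates $p_s$, and put $M(t)=\sum_s\min\{q_s,\Pi_s(t)\}$.

\begin{lemma}\label{lem:neg}
A set $E$ is negligible if its conditional probability is uniformly exponentially small either given $(\mu,x)$, or given any $(\mu,v)$ with $Y\ge\sqrt{\ln n}$.
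\end{lemma}
\begin{proof}
Fix $x$, integrate over $v$, and group the matches by their enrollments $(n_s)$.
There are $n!/\prod_sn_s!$ matches with given enrollments.
Apart from the factor $n!$, school $s$ contributes
\[
\frac{p_s^{n_s}}{n_s!}e^{-p_s\sigma}\quad\text{if }n_s<q_s,
\qquad
\frac{p_s^{q_s}}{q_s!}\int_0^1q_sy^{q_s-1}e^{-p_s\sigma y}\,dy\quad\text{if }n_s=q_s.
\]
In both cases this equals $\sigma^{-n_s}\Pr(\min\{q_s,\Pi_s(\sigma)\}=n_s)$.
The total is therefore $n!\,\sigma^{-n}\Pr(M(\sigma)=n)$.
The vectors $x$ with sum in $d\sigma$ have volume $\sigma^{n-1}d\sigma/(n-1)!$.
So $\sigma$ has $\Lambda$-density $(n/\sigma)\Pr(M(\sigma)=n)$, which is at most $\bar p$ by Markov's inequality.
Thus $\Lambda(\sigma\le2n)\le2n\bar p$, which proves the first criterion.

Given $(\mu,v)$ with $Y\ge1$, the event $\sigma\le2n$ has probability at least $1/2$, by (P1) and Markov's inequality.
Hence $\Lambda(Y\ge1)\le4n\bar p$.
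For the second criterion it remains to show that $\{Y<\sqrt{\ln n}\}$ is negligible.

By (P2), $y_s$ stochastically dominates an exponential with rate $p_s\sigma$ conditioned to lie in $[0,1]$.
That variable has density at most $1+C\sigma$.
So $y_s\ge1/(2+2C\sigma)$ with probability at least $1/2$, independently across schools.
By Hoeffding's inequality, $Y\ge m/(8+8C\sigma)$ except with probability $e^{-m/8}$.
For $\sigma\le2n/\ln n$ and large $n$, this bound exceeds $\sqrt{\ln n}$.
\end{proof}

The next lemma allows costs at $s$ to have any distribution function $F_s$ on $(0,\infty)$ with density at most $p_s$.
For a fair match, call $(i,s)$ \emph{recorded} if $s=\mu(i)$ or its draw lies in its rectangle, and set
\[
\Delta=\sum_{(i,s)\text{ recorded}}p_sx_ib_s+\sum_{\text{all }(i,s)}\bigl(p_sx_i-F_s(x_i)\bigr)b_s .
\]

\begin{lemma}\label{lem:transfer}
Let $E$ be negligible.
The probability that some fair match has $\sigma\le2n/\ln n$, $\Delta\le n^{3/4}$ and a record in $E$ is exponentially small.
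\end{lemma}
\begin{proof}
Fix $\mu$.
It is fair with a given record exactly when each recorded draw takes its specified value and every other draw avoids $(0,x_i)\times[0,b_s)$.
The density of this event is at most
\[
\prod_{\text{recorded}}p_s\prod_{\text{unrecorded}}\bigl(1-F_s(x_i)b_s\bigr).
\]
The $\Lambda$-density of the same record is
\[
\Bigl(\prod_{\text{recorded}}p_s\Bigr)e^{-\sigma Y}\prod_{\text{all}}e^{-p_sx_i(b_s-y_s)}
=\prod_{\text{recorded}}p_s\prod_{\text{all}}e^{-p_sx_ib_s}.
\]
Since $1-a\le e^{-a}$, the ratio of the first density to the second is at most $e^\Delta$.
Integrating and summing over $\mu$, the expected number of fair matches as in the statement is at most $\exp(n^{3/4})\,\Lambda(E\cap\{\sigma\le2n/\ln n\})$.
\end{proof}

\begin{lemma}\label{lem:da}
In the markets of Section~\ref{sec:model}, the value of $\sigma$ at $\mu_1$ is distributed as $\inf\{t:M(t)=n\}$.
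Moreover, for any negligible set $E$, whp the long record of $\mu_1$ lies outside $E$.
\end{lemma}
\begin{proof}
Run DA one application at a time.
The set of applications does not depend on the order \citep{mw}.

\textbf{First}, I use the argument of \citet{wilson} in continuous time.
Realize $X_{is}$ as the first arrival of a Poisson process with rate $p_s$ on student $i$'s own clock.
At each step, one unassigned student runs her clock until its next arrival.
A first arrival for $s$ is an application to $s$.
A repeated arrival is ignored; in that case $s$ has already rejected her and is full.
By the strong Markov property, concatenating these stretches of time gives independent Poisson processes $\Pi_s$.
At time $t$, school $s$ holds $\min\{q_s,\Pi_s(t)\}$ students.
When DA ends, student $i$'s clock reads $x_i$, which proves the first assertion.

We have $\Pr(\Pi_s(2\ln n)<q_s)=O(n^{-2}\ln^Qn)$, so $\sigma\le2\ln n$ whp.
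Poisson tails also give $\Pi_s(2\ln n)\le\ln^2n$ for all $s$ whp.
Hence whp no school receives more than $\ln^2n$ applications.

\textbf{Second}, I bound the individual costs.
Fix $i$ and let her enter last.
From then on, one student is unassigned at a time, and any arrival at a school with an empty seat ends DA.
Reveal only the relative order of the applicants' scores at each school.
Suppose $i$ applies to a school $s$ with at most $\ln^2n$ earlier applicants.
Her score is the best among them with conditional probability at least $1/(1+\ln^2n)$.
If so, DA ends before $s$ gets another application with conditional probability at least $1/(1+C)$, because arrivals at schools with empty seats have rate at least $1$ and arrivals at $s$ have rate at most $C$.

Each such application is therefore her last with conditional probability at least $c/\ln^2n$, for a constant $c>0$.
The probability that she makes more than $\ln^4n$ applications while no school receives more than $\ln^2n$ is at most $(1-c/\ln^2n)^{\lfloor\ln^4n\rfloor}=o(1/n)$.
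So whp every student makes at most $\ln^4n$ applications.
By a Chernoff bound, whp every student has more than $\ln^4n$ schools with cost below $n^{-1/2}$.
Thus $\max_ix_i\le n^{-1/2}$ whp.

\textbf{Third}, the recorded pairs of the long record are exactly the applications, and $p_sx-F_s(x)\le C^2x^2/2$.
So whp
\[
\Delta\le Cn^{-1/2}m\ln^2n+\tfrac12C^2m\,n^{-1/2}\sigma=O(\sqrt n\ln^2n).
\]
Lemma~\ref{lem:transfer} now applies.
\end{proof}

\subsection{The second stage along a path}

The following procedure is defined on every record.
It maintains a \emph{path} $s_1,\dots,s_h$ of distinct live schools.
A school that is not live is \emph{dead}.
When the path is empty, start a new one at the first live school in a fixed order, called its \emph{root}; if no school is live, finish.
Otherwise the head of $s_h$ reads her next token.
\begin{itemize}
\item A claim on a dead school has no effect.
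\item A claim on a live school off the path appends that school.
\item A claim on $s_k$, with $k\le h$, closes a \emph{cycle}. The heads of $s_k,\dots,s_h$ trade and leave their queues. The schools after $s_k$ leave the path, and $s_k$ also leaves if it is now dead.
\item At a stop, the reader keeps her seat and leaves her queue. School $s_h$ leaves the path if it is now dead.
\end{itemize}
A student reads past a claim only when its school is dead.
On the record of $\mu_1$, the procedure is therefore the second stage of the DA-TTC with a particular order of removal.
On any record, let $T$ be the number of students it removes in cycles.

Given $(\mu,v)$, define
\[
r_s=\frac{nw_s}{Y},\qquad f(t)=\sum_sA_s(1-e^{-r_st})-nt,\qquad\Psi=\max_{t\ge0}f(t).
\]
The function $f$ is concave, $f(0)=0$ and $f(t)\le n-nt$.
Its maximum is thus attained at some $t^*\in[0,1]$.

\begin{lemma}\label{lem:path}
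Fix $\eps>0$.
Under $\Lambda$, given any $(\mu,v)$ with $Y\ge\sqrt{\ln n}$, it is overwhelmingly likely that
\[
\Psi/Q-\eps n\le T\le\Psi+\eps n.
\]
The same holds, with the same constants, if any fixed set of students is deleted from the queues and the $A_s$ are reduced accordingly.
\end{lemma}
\begin{proof}
The proof uses the queues only through $A_s\le Q$ and $\sum_sA_s\le n$, so it covers both statements.
I take $\eps<1$ and obtain errors that are constant multiples of $\eps n$, which suffices.

By (P1), the tokens are i.i.d.\ in the order in which they are read.
Extend this sequence independently after the procedure finishes.
Place its terms at the arrival times of an independent Poisson process with rate $n+\sum_sr_s$.
Stops and claims on the various schools then form independent Poisson processes with rates $n$ and $r_s$.
Let $\tau_s$ be the time of the first claim on $s$.
For a set $W$ of times, let $Z(W)$ count the stops in $W$, and let
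\[
H(W)=\sum_sA_s\mathbf 1\{\tau_s\in W\}.
\]
For a fixed $W\subseteq(0,2]$, the expectation of $H(W)-Z(W)$ is $\int_Wf'$.
By Hoeffding's inequality and Poisson tail bounds, for large $n$,
\begin{equation}\label{eq:conc}
\Pr\bigl(H(W)\text{ or }Z(W)\text{ differs from its mean by more than }\eps n\bigr)\le e^{-c_1n},
\end{equation}
where $c_1>0$ depends only on $\eps$ and $Q$.
At most $n$ stops are read, so it is overwhelmingly likely that the procedure finishes by time $2$.

\textbf{First}, the number $N$ of cycles is small.
Fix $\gamma>0$ and put $\ell=\lceil2/\gamma\rceil$.
At most $\gamma n/2$ cycles have more than $\ell$ students.
Any other cycle is closed by a claim on one of the last $\ell$ schools of the path.
In every state, such a claim is at most $\ell C/Y$ times as likely as a stop.
Consider the tokens read that are either stops or claims of this kind.
There are at most $n$ of them, since each removes a student, and each is a claim with conditional probability at most $\ell C/Y$.
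The probability that at least $\gamma n/2$ are claims is at most $2^n(\ell C/Y)^{\gamma n/2}$, which is below $e^{-n}$ for large $n$.
So $N\le\gamma n$ is overwhelmingly likely.

\textbf{Second}, I bound $T$ in terms of $H$ and $Z$.
The times at which the path becomes empty divide the run into intervals, open on the left and closed on the right, which I call \emph{excursions}.
Let $U$ be the union of the excursions that contain a cycle.
It consists of at most $N$ intervals.
Exactly $T+Z(U)$ students leave their queues during $U$.
At most $QN$ of them belong to the roots of these excursions, and the rest belong to schools appended during $U$.

Every school $s$ appended during $U$ has $\tau_s\in U$.
Otherwise $\tau_s$ lies in an earlier excursion with no cycle.
At time $\tau_s$ the school was then either dead or appended.
In an excursion with no cycle, a school leaves the path only by dying.
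So $s$ was dead by the end of that excursion and could not be appended later.
It follows that
\begin{equation}\label{eq:count}
T\le QN+H(U)-Z(U).
\end{equation}

\textbf{Third}, I control the random set $U$.
The measure $\nu$ on $(0,2]$ with density $n+\sum_sA_sr_se^{-r_st}$ has mass at most $3n$.
Divide $(0,2]$ into $3n$ intervals of equal $\nu$-mass, called cells.
Call a set \emph{simple} if it is a union of at most $\gamma n$ blocks of consecutive cells.
There are at most $\sum_{j\le2\gamma n}\binom{3n+1}{j}$ simple sets.
Choose $\gamma\le\eps$ so small that this number is at most $e^{c_1n/2}$ for large $n$.
By \eqref{eq:conc}, it is overwhelmingly likely that $H$ and $Z$ are within $\eps n$ of their means on every simple set.

Let $U^+$ be the union of the cells that meet $U$, and $U^-$ the union of those contained in $U$.
When $N\le\gamma n$, both are simple and $\nu(U^+\setminus U^-)\le2\gamma n$.
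Hence
\[
H(U)-Z(U)\le H(U^+)-Z(U^-)\le\int_{U^-}f'+2\gamma n+2\eps n.
\]
By concavity, the integral is at most $f(t^*)-f(0)=\Psi$.
With \eqref{eq:count}, this gives $T\le\Psi+(Q+4)\eps n$.

\textbf{Fourth}, I turn to the lower bound.
Put $k=\lfloor3\eps n\rfloor$.
I claim it is overwhelmingly likely that the path has at most $k$ schools at some time in $[t^*,t^*+\eps]$.
Let $\eta=\eps/(2C)$.
The number of schools with $r_s<\eta$ and $\tau_s\le1$ has mean at most $\eta m\le\eps n/2$.
By Hoeffding's inequality, it is overwhelmingly likely to be at most $\eps n$.

Suppose the path has more than $k$ schools at time $t^*$.
All but the root have $\tau_s\le t^*\le1$.
So, outside an event of exponentially small probability, at least $\eps n$ of the first $k$ have $r_s\ge\eta$.
Given any such history up to $t^*$, a claim on one of them arrives by $t^*+\eps$, except with probability at most $e^{-\eps^2\eta n}$.
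Either the path has already shrunk to at most $k$ schools before this claim, or the first $k$ schools are still in place and the claim cuts the path to at most $k$.
This proves the claim.

\textbf{Fifth}, consider such a time, and a school with $\tau_s\le t^*$.
It is on the path, or has taken part in a cycle, or has lost all $A_s$ of its students through stops.
This is because a school can leave the path alive only in a cycle.
At most $T$ schools take part in cycles, so
\[
H((0,t^*])\le Q(k+T)+Z((0,t^*+\eps]).
\]
By \eqref{eq:conc}, it is overwhelmingly likely that the left side is at least $\Psi+nt^*-\eps n$ and that the last term is at most $nt^*+2\eps n$.
Therefore $T\ge\Psi/Q-6\eps n$.
\end{proof}

In a long record, define a student's initial rank as one plus the number of her points.
The final rank of a trader is the position, among her points ordered by cost, of the claim she receives.
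Other students keep their initial rank.
For the record of $\mu_1$, these are the true ranks under $\mu_1$ and $\mu_2$.

\begin{lemma}\label{lem:good}
For every $\eps>0$ there is $\delta=\delta(\eps,Q,C)>0$ such that all records outside a negligible set satisfy the following.
\begin{enumerate}
\item[(a)] $\Phi/Q-\eps\le T/n\le\Phi+\eps$.
\item[(b)] If $\Phi\ge\eps$, the procedure finds a cycle even after any set of at most $\delta n$ students is deleted from the queues.
\item[(c)] For long records, the ratio of total final rank to total initial rank is within $\eps$ of $1-T/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
I use Lemma~\ref{lem:neg} throughout, and write $\xi>0$ for an arbitrarily small constant.

\textbf{First}, I compare $\Psi$ with $n\Phi$.
Given $(\mu,x,v)$, property (P2) shows that $\sum_sA_s(1-(1-t)^{R_s})$ is a sum of independent bounded terms with mean $\sum_sA_s(1-e^{-\sigma w_st})$.
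The sum and its mean are nondecreasing in $t\in[0,1]$, and the mean is continuous with values in $[0,n]$.
Choose $\lceil1/\xi\rceil+1$ values of $t$, including $0$ and $1$, between which the mean rises by at most $\xi n$.
Hoeffding's inequality at these values makes it overwhelmingly likely that the sum is within $2\xi n$ of its mean for all $t$.

Given $(\mu,v)$, the product $\sigma Y$ is a sum of $n$ independent standard exponentials.
So $|\ln(\sigma Y/n)|\le\xi$ is overwhelmingly likely.
Now $\sigma w_s=(\sigma Y/n)r_s$, and $|e^{-az}-e^{-z}|\le|\ln a|$ for $a>0$ and $z\ge0$.
Hence $|\Psi-n\Phi|\le3\xi n$ outside a negligible set.
Part (a) follows from Lemma~\ref{lem:path}.

\textbf{Second}, for (b) it now suffices to consider $(\mu,v)$ with $\Psi\ge\eps n/2$.
Deleting a set of at most $\eps n/4$ students lowers $\Psi$ by at most $\eps n/4$.
By Lemma~\ref{lem:path} with tolerance $\eps/(8Q)$, the procedure then finds a cycle except with probability $e^{-c_2n}$, where $c_2>0$ does not depend on the set.
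Choose $\delta\le\eps/4$ so that $\sum_{j\le\delta n}\binom nj\le e^{c_2n/2}$, and take a union bound.

\textbf{Third}, for (c), condition on $(\mu,v)$.
Insert into each list the student's other points, as tokens that the procedure reads and ignores.
Tokens are still i.i.d., and each is a stop with probability $\pi=Y/\bar p$.
The initial ranks $k_i$ are the lengths of the lists, so they are independent geometric variables with mean $1/\pi$.
A trader's gain in rank $j_i$ is the number of tokens after the claim she receives, including the stop.
The procedure never reads these tokens.
Given the run, the $T$ gains are therefore independent with the same geometric law.

This law satisfies $\Pr(\pi k_i>z)\le e^{1-z}$ for every $\pi$.
By Bernstein's inequality for subexponential variables, it is overwhelmingly likely that
\[
\Bigl|\pi\sum_ik_i-n\Bigr|\le\xi n
\qquad\text{and}\qquad
\Bigl|\pi\sum_{i\text{ trades}}j_i-T\Bigr|\le\xi n.
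\]
Then $\sum j_i/\sum k_i$ is within $2\xi/(1-\xi)$ of $T/n$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:da}, whp the long record of $\mu_1$ satisfies the conclusions of Lemma~\ref{lem:good}.
This gives (a) and (c).
For (b), suppose $\Phi\ge\eps$, and let $\mu$ differ from $\mu_1$ on a set $B$ of at most $\delta n$ students.
By Lemma~\ref{lem:good}(b), some marginal students outside $B$, at distinct schools, form a cycle of claims.
The cycle has at least two members, since no student has a claim on her own school under $\mu_1$.
These students hold the same seats under $\mu$.
By (F2), $\mu$ is not in the unified core.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
\textbf{First}, I examine $\varphi$.
The function $z-G_\lambda(z)$ is concave and vanishes at $z=1$.
So $\varphi(\lambda)>0$ exactly when
\[
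G_\lambda'(1)=\frac{\lambda}{1-e^{-\lambda}}-1>1,
\]
that is, when $\lambda>\lambda^*$.
The function $G_\lambda(z)$ is jointly continuous, and it tends to zero as $\lambda\to\infty$ for each $z<1$.
Hence $\varphi$ is continuous on $[0,\infty]$.

\textbf{Second}, I evaluate $\Phi$ under $\Lambda$ in a uniform market with $n\le m$.
Condition on $(\mu,x)$ and put $\theta=\sigma/g$.
There are $n$ full schools, each with $A_s=1$.
By (P2), $y_s$ has density proportional to $e^{-\sigma y}$.
The bands are equal, so $g(\beta_s-y_s)$ has density $\theta e^{\theta u}/(e^\theta-1)$ for $u\in[0,1]$.
The $R_s$ of the full schools are therefore i.i.d., with generating function
\[
\int_0^1e^{-\theta u(1-z)}\,\frac{\theta e^{\theta u}}{e^\theta-1}\,du=G_\theta(z).
\]
Set $z=1-t$ and apply Hoeffding's inequality on a finite grid, as in the proof of Lemma~\ref{lem:good}.
For every $\eps>0$, this shows that
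\begin{equation}\label{eq:phi}
\{\,|\Phi-\varphi(\sigma/g)|>\eps\,\}\text{ is negligible.}
\end{equation}

\textbf{Third}, consider regime (a).
By Lemma~\ref{lem:da}, $\sigma$ is distributed as a sum of independent exponentials with rates $m,m-1,\dots,m-n+1$.
Its mean is $L$ and its variance is at most $L/(m-n+1)$.
Since $(m-n+1)L\ge\sum_{j=1}^n1/j\to\infty$, Chebyshev's inequality gives $\sigma/L\to1$ in probability.
By \eqref{eq:phi}, Lemma~\ref{lem:da} and continuity, $\Phi\to\varphi(\lambda)$ in probability.
Theorem~\ref{thm:main} with $Q=1$, together with $D\le T$, gives the conclusions.

\textbf{Fourth}, consider regime (b).
Draw costs uniformly on $[0,1]$ instead, which leaves the law of preferences unchanged.
I use Theorems 1.4 and 1.5 of \citet{p19}.
With $n$ schools and $n+1$ students, they show that whp, in every fair match, the schools' ranks of their students sum to $(1+o(1))n\ln n$, and the matched students' ranks of their schools sum to $(1+o(1))n^2/\ln n$.

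Apply the Dvoretzky--Kiefer--Wolfowitz inequality to each student's costs and each school's scores, and take a union bound.
Then whp each matched student's rank of her school is $nx_i+O(n^{2/3})$, and each school's rank of its student is $ny_s+O(n^{2/3})$, uniformly.
Summing over matched students and over schools, whp $\mu_1$ has
\[
\sigma=(1+o(1))\,n/\ln n,\qquad Y=O(n^{2/3}).
\]
Since $n/g=O(\ln n)$, we get $\sum_s\beta_s\le Y+n/g=O(n^{2/3})$.
Each of the $ng$ priority groups has binomial size with mean $O(\ln n)$, so whp none has more than $\ln^2n$ members.

Delete the unmatched student.
Then $\mu_1$ is a fair match of the remaining balanced market; take its short record there.
The recorded pairs at each school all lie in one priority group.
The second sum in $\Delta$ vanishes for uniform costs, and $x_i\le1$.
So whp
\[
\Delta\le\ln^2n\sum_s\beta_s\le n^{3/4}.
\]
For each \emph{fixed} student, the market without her is a balanced uniform market.
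Lemma~\ref{lem:transfer} and a union bound over the $n+1$ students therefore show that whp this short record avoids any given negligible set.

The unmatched student has no effect on the second stage, so the record determines $T$.
Lemma~\ref{lem:good}(a), \eqref{eq:phi} and $\sigma/g\to\lambda$ give $T/n\to\varphi(\lambda)$ in probability.
If $\lambda\le\lambda^*$, then $D/n\le T/n\to0$.
If $\lambda>\lambda^*$, then Lemma~\ref{lem:good}(b) and (F2) give $D\ge\delta n$ whp, as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
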